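# The Price of Structure Preservation in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for symmetric data are commonly designed so that every intermediate distribution shares the symmetry of the data. We prove that this requirement can be exponentially expensive. We construct a distribution of grayscale images, invariant under flips and quarter turns, that a convolutional diffusion generates to per-pixel error $\varepsilon$ while moving information over a distance $O(\log(1/\varepsilon))$. Any convolutional diffusion that preserves even one of these symmetries needs distance $\Omega(1/\varepsilon)$, whether or not its drift is equivariant. For equivariant samplers of receptive radius $R$, the worst-case loss is exactly of order $1/R$. The cause is algebraic. We attach a texture to each finite extension of the symmetry group and show that it has an exact local equivariant sampler if and only if the extension splits. The lower bound survives Gaussian smoothing of the data, up to a logarithm. A second construction removes the locality assumption: with a Lipschitz constant independent of the image size, unconstrained diffusions reach any prescribed accuracy, while structure-preserving ones keep a constant error.

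## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by transforming noise along a stochastic differential equation. Many of the distributions they are applied to are symmetric. A tissue slide, for instance, is equally likely to be scanned in any orientation. The usual response is to build the symmetry into the whole trajectory.

Lu et al. (2025) call such models *structure preserving*. They characterize the drifts whose marginals stay invariant: a drift must be equivariant up to a vector field that leaves the current marginal unchanged. They enforce the property by weight tying or by frame averaging at inference, and they report that frame averaging maintains sample quality.

Their characterization leaves a basic question open. **If a symmetric distribution is easy to generate, is it also easy to generate without ever breaking its symmetry?** One would expect so. The score of an invariant density is equivariant, and averaging a network over flips and quarter turns increases neither its receptive radius nor its Lipschitz constant. The characterization also appears to offer extra room, since it allows drifts that are not equivariant.

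This paper shows that the answer is no, already for a single flip, and determines the size of the loss. Our main resource is locality, which is the relevant constraint when an image is much larger than the receptive field of the network. We exhibit a symmetric texture that an unconstrained convolutional sampler of radius one generates exactly. Every equivariant convolutional sampler of radius $R$ has per-pixel error $\Omega(1/R)$ on it. Conversely, error $O(1/R)$ is attainable for every bounded invariant law that has a convolutional sampler of fixed radius. The texture belongs to a family for which we give a necessary and sufficient condition for equivariance to be free (Theorem 1).

We then pass from equivariant samplers to all structure-preserving diffusions, using a quantitative form of the necessary condition of Lu et al. This gives an exponential separation between structure-preserving and unconstrained convolutional diffusions (Theorem 2). Finally, we prove a constant error gap for arbitrary architectures with a bounded Lipschitz constant (Theorem 3). In both settings an efficient model starts from a symmetric law and ends near one, but it must be asymmetric in between.

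## 2 RELATED WORK

Equivariant flows and diffusions produce invariant laws (Köhler et al., 2020; Xu et al., 2022; Hoogeboom et al., 2022), and frame averaging makes any network equivariant (Puny et al., 2022). Much of the theory concerns the statistical benefits of these constraints (Birrell et al., 2022; Chen et al., 2024). Other work argues for unconstrained networks combined with canonicalization or random frames (Zhang et al., 2025; Zhou et al., 2026). Dym et al. (2024) found topological obstructions to continuous canonicalization.

Locality in diffusion models is studied by Kamb and Ganguli (2025) and Hu et al. (2025). Najafgholizadeh and Afsharchi (2026) prove a sharp $1/R$ law for local generators when the constraints of a pattern force agreement over long distances. Their bound applies to every position-independent generator, whereas our targets have exact generators of radius one. In probability, convolutional samplers are called block factors. Holroyd et al. (2017) and Chandgotia and Thorat (2026) use height functions and cohomology to rule out certain finitely dependent processes. Spinka (2020) shows that invariant finitely dependent processes on amenable graphs are equivariant factors with an unbounded random radius.

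The closest precedents for the qualitative phenomenon come from physics. William et al. (2025) give a symmetric distribution on a fixed three-party causal network that has no symmetric realization. Wang and Li (2024) prove that anomalous mixed quantum states cannot be prepared by symmetric finite-depth channels, and they observe that some can be prepared once the symmetry is dropped.

Several of our ingredients are also known. Our textures are pure-gauge lattice fields, whose binary version is the classical loop ensemble (see Sang et al., 2025). A symmetry that acts on hidden variables through a group extension is called fractionalized (Essin and Hermele, 2013). Recovering hidden variables by comparing two routes is in the spirit of cocycle rigidity (Schmidt, 1995) and rigidity in causal networks (Renou and Beigi, 2022).

Our contribution is a quantitative separation for generative models. It holds at every radius up to a constant fraction of the image width, has the optimal per-pixel rate, and comes with an exact splitting criterion. For diffusions it assumes only that the marginals are invariant.

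## 3 PRELIMINARY

### 3.1 Images and Group Actions

Let $\Lambda=(\mathbb Z/m)^2$, with $m\ge9$, be a periodic grid of *tiles*. Distances are in the maximum norm, and $B(v,R)$ is the closed ball. A finite group $H$ acts on $\Lambda$ through a homomorphism to $D_4$, the group of signed $2\times2$ permutation matrices. It also permutes a finite set $\mathcal P$ of pixel positions within a tile.

An *image* is a vector $x\in\mathbb R^{\Lambda\times\mathcal P}$ with $N=m^2|\mathcal P|$ pixels, and $(\kappa x)_{\kappa v,\kappa c}=x_{v,c}$. A *shift* is a translation of $\Lambda$. We write $G\le H$ for the group that a model must respect.

Our running example is a grayscale $8m\times8m$ image cut into $8\times8$ tiles, with $H=D_4$. Up to a shift, $H$ then acts by the usual flips and rotations. The 48 positions off the diagonals of a tile form six free orbits.

We measure error by the Wasserstein distance for the mean absolute pixel difference:
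$$
d(\mu,\nu)=\inf_{x\sim\mu,\ x'\sim\nu}\mathbb E\|x-x'\|_1,
\qquad \|x\|_1=\frac1N\sum_{v,c}|x_{v,c}|.
$$

### 3.2 Local Samplers

The noise is an i.i.d. family $\xi=(\xi_v)_{v\in\Lambda}$. Its values lie in any standard probability space with a measure-preserving action of $G$, and $(\kappa\xi)_{\kappa v}=\kappa\xi_v$.

A *sampler of radius $R$* is a measurable map $F$ from noise to images such that $F(\xi)_v$ depends only on the noise in $B(v,R)$. It is *convolutional* if it commutes with shifts, and *equivariant* if $F(\kappa\xi)=\kappa F(\xi)$ for all $\kappa\in G$. Both identities need only hold almost surely. Define
$$
\operatorname{err}_G(\mu,R)=\inf_F\, d(\operatorname{Law}F(\xi),\mu),
$$
where the infimum is over all noise spaces and all equivariant convolutional samplers of radius $R$.

There is no restriction on width, smoothness or computation. For example, $k$ denoising steps with a weight-tied or frame-averaged convolutional network of radius $r$ form an equivariant sampler of radius $kr$.

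### 3.3 Structure Preserving Diffusions

We let time run from noise to data and consider
$$
\mathrm dx_t=f(x_t,y,t)\,\mathrm dt+g(t)\,\mathrm dw_t,\qquad t\in[0,1]. \tag{1}
$$
The state consists of an image and possibly latent coordinates, on which $G$ acts orthogonally. The condition $y$ is optional and may include $x_0$, as in a diffusion bridge. The pair $(x_0,y)$ has a $G$-invariant law and is independent of the standard Wiener process $w$. The coefficient $g$ is scalar and may vanish. The *output law* $\nu$ is the law of the image part of $x_1$.

Let $\|x\|^2$ be the sum of the squares of all coordinates, divided by $N$. On images, $\|x\|_1\le\|x\|$. For $L\ge1$, the diffusion is *$L$-regular* if $f$ is measurable and $L$-Lipschitz in $x$, and
$$
\sup_{y,t}\|f(0,y,t)\|\le e^L,\qquad
\mathbb E\|x_0\|^2\le e^{2L},\qquad
\mathbb E\Big\|\int_0^1g\,\mathrm dw\Big\|^2\le e^{2L}.
$$

For an integer $r\ge1$, the diffusion is *$r$-local* if the following hold:

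- The state and $y$ are divided among the tiles, with $G$ acting as in Section 3.2, and the pairs $(x_{0,v},y_v)$ are i.i.d.
- The drift commutes with shifts, and $f_v$ reads $(x,y)$ only on $B(v,r)$.

The *reach* of an $r$-local, $L$-regular diffusion is
$$\mathcal R=r(L+\log r).$$
Up to a constant, it bounds the distance over which information effectively travels (Appendix A.6).

Write $P_t=\operatorname{Law}(x_t,y)$. The diffusion is *structure preserving* if every $P_t$ is $G$-invariant. Equivalently, $p_t(x\mid y)$ is invariant for almost every $y$, as in Lu et al. (2025). To quantify this, let $W$ be the quadratic Wasserstein distance for $\|\cdot\|$, taken over couplings that share $y$. The *asymmetry* is
$$
\eta=\sup_{t\in[0,1]}\ \max_{\kappa\in G}\ W(P_t,\kappa P_t),
$$
so structure preservation means $\eta=0$.

Below, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix A.

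## 4 AN OBSTRUCTION TO EQUIVARIANT SAMPLING

### 4.1 Textures from Group Extensions

A *cover* of $H$ is a surjective homomorphism $\pi:\tilde H\to H$ from a finite group. Denote its kernel by $K$. The cover *splits over $G$* if some homomorphism $\theta:G\to\tilde H$ satisfies $\pi\circ\theta=\mathrm{id}$.

Fix a set $S_0$ of nonidentity generators of $H$, and let $S=S_0\sqcup\{\mathbf e_1,\mathbf e_2\}$. Form a graph $\Gamma$ on $\Lambda\times H$ with one edge from $p=(v,h)$ to $ps$ for each $s\in S$, where
$$
(v,h)s=(v,hs)\quad(s\in S_0),\qquad (v,h)\mathbf e_i=(v+h\mathbf e_i,h).
$$
Shifts and the maps $\kappa(v,h)=(\kappa v,\kappa h)$ are automorphisms of $\Gamma$.

Assume that $\mathcal P$ contains $|S|+1$ free $H$-orbits, with representatives $c_s$ for $s\in S$ and $c_0$. We store the edge $((v,h),s)$ in the pixel $(v,hc_s)$. The vertex $(v,h)$ is assigned the *spare pixel* $(v,hc_0)$.

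Put $\bar s=s$ for $s\in S_0$, and $\bar s=1$ otherwise. A *labeling* gives each edge $(p,s)$ an element of $\pi^{-1}(\bar s)$. To display a labeling as an image, fix for each $s$ a bijection from this fiber to $|K|$ equally spaced levels running from $-1$ to $1$. All other pixels are zero.

**Definition.** Draw $\sigma(v,h)$ uniformly from $\pi^{-1}(h)$, independently over all vertices. The *texture* $\mu_\pi$ is the law of the labeling
$$
X(p,s)=\sigma(p)^{-1}\sigma(ps). \tag{2}
$$

In the running example, let $S_0$ consist of a quarter turn and a flip. Take the generalized quaternion group
$$
\tilde H=\langle a,b\mid a^8=1,\ b^2=a^4,\ bab^{-1}=a^{-1}\rangle,
$$
and send $a$ and $b$ to these two generators. The kernel is $\{1,a^4\}$, so edge pixels take the values $\pm1$. The only involution in $\tilde H$ is $a^4$, while every nontrivial subgroup of $D_4$ contains an involution. Hence this cover splits over no nontrivial subgroup. We call the resulting law $\mu_Q$ the *quaternion texture*.

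### 4.2 The Splitting Criterion

**Theorem 1.** *Let $R\ge1$ and $m\ge6R+3$, and put $\delta_0=1/(15|G|^2)$.*

1. *The law $\mu_\pi$ is invariant under $H$ and under shifts. It is generated exactly by a convolutional sampler of radius one.*
2. *If $\pi$ splits over $G$, this sampler can be chosen equivariant.*
3. *If $\pi$ does not split over $G$, then*
$$
\frac{\delta_0}{42\,|K|\,|\mathcal P|\,R}\ \le\ \operatorname{err}_G(\mu_\pi,R)\ \le\ \frac{16}{R}.
$$
*Every equivariant sampler of radius $R$ misses the support of $\mu_\pi$ with probability at least $\delta_0$. If it is also convolutional, it hits the support with probability at most $(1-\delta_0)^{\lfloor m/(6R+3)\rfloor^2}$.*
4. *For every nontrivial $G\le H$, some cover of $H$ does not split over $G$.*

Thus, for total variation error below $1/2$, imposing one flip raises the required radius from $1$ to $\Omega(m)$.

For intuition, consider a flip covered by the cyclic group of order four. Each tile has two hidden signs $(\tau_0,\tau_1)$, and the image shows only products of pairs of nearby signs. Flipping the image amounts to reflecting the tiles and applying $(\tau_0,\tau_1)\mapsto(\tau_1,-\tau_0)$. Doing this twice negates all the signs, which leaves the image unchanged.

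A sampler is not told to use hidden signs. However, two distant tiles in the plane are joined by two well-separated routes, and the products along the routes must agree. Their common value therefore cannot depend on the noise along either route. This forces a local sampler to compute the hidden signs from the noise near each endpoint. If the sampler is equivariant, flipping the noise twice must negate these signs. That is impossible, because the noise has not changed.

The upper bound in Theorem 1 holds much more generally. Call a law *$k$-dependent* if its restrictions to any two sets of tiles at distance greater than $k$ are independent.

**Proposition 1.** *Let $\mu$ be a $k$-dependent law of $[-1,1]$-valued images, invariant under $G$ and shifts. Then $\operatorname{err}_G(\mu,R)\le8k/R$ for all $R\ge1$.*

The output of a sampler of radius $r$ is $2r$-dependent. So $1/R$ is the exact worst-case order of the loss over all bounded invariant laws with a convolutional sampler of fixed radius.

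The textures obey hard constraints, but the obstruction persists for smooth and strictly positive densities.

**Proposition 2.** *Let $G\le D_4$ be nontrivial and $0<\rho\le1/20$. The law $\mu_Q*\mathcal N(0,\rho^2I)$ is invariant and has an exact convolutional sampler of radius one. For all $R\ge2$ and $m\ge CR$,*
$$
\operatorname{err}_G\big(\mu_Q*\mathcal N(0,\rho^2I),R\big)\ \ge\ \frac{c}{R\log R}.
$$

## 5 THE COST OF STRUCTURE PRESERVING PROCESSES

### 5.1 Stability of Frame Averaging

A structure-preserving drift need not be equivariant, so Theorem 1 does not apply to it directly. Define
$$
f^\kappa(x,y,t)=\kappa f(\kappa^{-1}x,\kappa^{-1}y,t),\qquad
\bar f=\frac1{|G|}\sum_{\kappa\in G}f^\kappa .
$$
The frame average $\bar f$ is equivariant, and replacing $f$ by $\bar f$ preserves $L$-regularity and $r$-locality.

**Proposition 3.** *Let (1) be $L$-regular with asymmetry $\eta$. Let $\bar P_t$ be the marginals obtained with the drift $\bar f$. Then*
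$$
W(\bar P_t,P_t)\le6e^{4L}\eta^{1/3}\qquad\text{for all }t\in[0,1].
$$

When $\eta=0$ and smooth densities exist, this reflects the necessary condition of Lu et al. (2025): the difference $f-\bar f$ preserves the current marginal. The bound above needs no densities and allows approximate invariance.

Continuous time is essential here. A one-step sampler from white noise to $\mu_Q$ has invariant laws at both ends, yet by Theorem 1 it has no exact local equivariant replacement.

### 5.2 Convolutional Diffusions

**Theorem 2.** *Let $G$ be any nontrivial subgroup of $D_4$, and let $0<\varepsilon<1/2$.*

1. *There is a $1$-local diffusion of reach at most $C\log(1/\varepsilon)$ with $d(\nu,\mu_Q)\le\varepsilon$. It starts from standard Gaussian noise and uses no condition or latent coordinates.*
2. *Every $r$-local, $L$-regular diffusion with reach $\mathcal R\le cm$ satisfies*
$$
d(\nu,\mu_Q)\ \ge\ \frac c{\mathcal R}-6e^{4L}\eta^{1/3}.
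$$
*In particular, a structure-preserving one with error at most $\varepsilon$ has reach at least $c\min\{m,1/\varepsilon\}$.*
3. *Some structure-preserving diffusion of reach at most $C\varepsilon^{-1}\log(1/\varepsilon)$ has error at most $\varepsilon$.*

Two consequences hold on large images. First, frame averaging can ruin an accurate model. Applied to the model in part 1, it raises the error from $\varepsilon$ to at least $c/\log(1/\varepsilon)$. Second, for small $\varepsilon$, any model with error $\varepsilon$ and reach $O(\log(1/\varepsilon))$ has asymmetry at least $\varepsilon^{O(1)}$, independently of the image size.

### 5.3 Arbitrary Architectures

Global attention falls outside Theorem 2. Placing the same construction on an expander gives an obstruction that does not refer to receptive fields. Here an image is any rectangular grayscale array of even width with $N$ pixels, and $G$ is generated by the horizontal flip.

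**Theorem 3.** *For all sufficiently large $N$ there is a flip-invariant law $\mu$ on $\{-1,0,1\}^N$ with the following properties. Consider unconditional diffusions started from standard Gaussian noise.*

1. *For every $0<\varepsilon<1/2$, some $C\log(1/\varepsilon)$-regular diffusion has $d(\nu,\mu)\le\varepsilon$.*
2. *Every structure-preserving $L$-regular diffusion with $L\le\frac19\log N$ has $d(\nu,\mu)\ge c$.*

## 6 DISCUSSION

Symmetry of the data does not guarantee an efficient symmetric route from noise to data. For local samplers the worst-case loss is of order $1/R$, and for our textures it occurs exactly when a group extension fails to split. The freedom to add marginal-preserving fields to the drift does not help.

There is a simple way around the bounds. Let the condition be a single uniformly random $\kappa\in G$ that all tiles share, and run the drift $f^\kappa$. This model is equivariant when $G$ acts on the condition by left multiplication. Its output law is $|G|^{-1}\sum_\kappa\kappa\nu$, which by convexity is at least as close to any invariant target as $\nu$ is. Our lower bounds therefore measure the cost of doing without a shared frame, and they give a theoretical reason to supply one.

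## A PROOFS OF THE THEORETICAL RESULTS

Sections A.1–A.4 treat samplers, and Sections A.5–A.7 treat diffusions.

### A.1 Flatness Forces a Splitting

For a set $Q$ of tiles, let $\Gamma_Q$ be the subgraph induced on $Q\times H$. A labeling is *flat on $Q$* if its restriction to $\Gamma_Q$ has the form (2) for some $\sigma$ with $\pi(\sigma(v,h))=h$.

Put $\ell=2R+1$. Let $\Sigma$ consist of the tiles in $[-\ell,\ell]^2$ that have a coordinate in $\{-\ell,0,\ell\}$. This is a $3\times3$ grid of *nodes* $\{-\ell,0,\ell\}^2$ joined by segments of length $\ell$. It is $H$-invariant, and
$$|\Sigma|\le6(2\ell+1)\le42R.$$
Its $R$-neighborhood lies in a square of $3\ell=6R+3$ tiles per side.

**Lemma 1.** *Let $m\ge6R+3$, and let $F$ be an equivariant sampler of radius $R$ whose outputs are labelings. Let $\delta$ be the probability that $F(\xi)$ is not flat on $\Sigma$. If $\delta<\delta_0$, then $\pi$ splits over $G$.*

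*Proof.* Call $\xi$ *good* if $F(\xi)$ is flat on $\Sigma$. The graph $\Gamma_\Sigma$ is connected, because the graph over each tile is connected and horizontally or vertically adjacent tiles are joined by an edge.

For good $\xi$, let $T(p,q;\xi)$ be the product of the labels along any walk from $p$ to $q$ in $\Gamma_\Sigma$, with inverses for edges traversed backwards. It equals $\sigma(p)^{-1}\sigma(q)$, so it does not depend on the walk. Flatness and equivariance give
$$
T(p,q;\xi)=T(o,p;\xi)^{-1}T(o,q;\xi),\qquad
T(\kappa p,\kappa q;\kappa\xi)=T(p,q;\xi) \tag{3}
$$
for all vertices $o,p,q$ of $\Gamma_\Sigma$.

*Step 1: only the noise near the endpoints matters.* Let $p$ and $q$ lie over distinct nodes $u$ and $v$, and set $U=B(u,R)\cup B(v,R)$. Suppose that $\xi$ and $\xi'$ each have the noise law and agree on $U$. We claim that, with probability at least $1-5\delta$, both are good and
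$$T(p,q;\xi)=T(p,q;\xi').$$

The $3\times3$ grid graph is 2-connected, so two of its paths join $u$ to $v$ and share no other node. Let $V$ and $V'$ be the $R$-neighborhoods of the corresponding tile paths. Since $\ell>2R$, disjoint segments have disjoint neighborhoods. The neighborhoods of two segments that share a node intersect exactly in the ball around that node. Hence $V\cap V'=U$.

For good noise, $T(p,q;\cdot)$ can be computed from the noise on $V$ alone, and also from the noise on $V'$ alone. Take a noise field $\zeta$ independent of $(\xi,\xi')$. Write $\xi_V$ for the field equal to $\xi$ on $V$ and to $\zeta$ elsewhere. Each of the five fields
$$
\xi,\qquad \xi_V,\qquad \xi_U=\xi'_U,\qquad \xi'_V,\qquad \xi'
$$
has the noise law. Consecutive fields agree on $V$, $V'$, $V'$ and $V$, respectively. If all five are good, they give the same value of $T$. A union bound proves the claim.

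*Step 2: transforming three regions separately.* Take the vertices
$$o=((0,0),1),\qquad p=((\ell,0),1),\qquad q=((\ell,\ell),1).$$
Let $A_1$ and $A_2$ be the $R$-neighborhoods of the $G$-orbits of $(\ell,0)$ and $(\ell,\ell)$. Let $A_3$ be the rest of $\Lambda$. These regions are disjoint and $G$-invariant, and $B(0,R)\subset A_3$.

Let $\xi[\kappa_1,\kappa_2,\kappa_3]$ equal $\kappa_i\xi$ on $A_i$. Because the regions are invariant, this field has the noise law. Moreover,
$$\kappa\,\xi[\kappa_1,\kappa_2,\kappa_3]=\xi[\kappa\kappa_1,\kappa\kappa_2,\kappa\kappa_3].$$
Define
$$
\Phi(\kappa)=T(o,\kappa p;\xi[\kappa,1,1]),\qquad
\Psi(\kappa)=T(o,\kappa q;\xi[1,\kappa,1]).
$$

Apply Step 1 three times for each $(\kappa_1,\kappa_2)\in G^2$. With probability at least $1-15|G|^2\delta>0$, all the following quantities are defined and satisfy
$$
\begin{aligned}
T(o,\kappa_1p;\xi[\kappa_1,\kappa_2,1])&=\Phi(\kappa_1),\\
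T(o,\kappa_2q;\xi[\kappa_1,\kappa_2,1])&=\Psi(\kappa_2),\\
T(\kappa_1p,\kappa_2q;\xi[\kappa_1,\kappa_2,1])&=T(\kappa_1p,\kappa_2q;\xi[\kappa_1,\kappa_2,\kappa_2]).
\end{aligned}
$$
Fix such an outcome, outside the null set on which equivariance fails for one of these fields. The first identity in (3) gives
$$
T(\kappa_1p,\kappa_2q;\xi[\kappa_1,\kappa_2,\kappa_2])=\Phi(\kappa_1)^{-1}\Psi(\kappa_2). \tag{4}
$$

*Step 3: the splitting.* Let $\kappa,h\in G$. By the second identity in (3), the left side of (4) takes the same value at $(\kappa_1,\kappa_2)=(\kappa h,\kappa)$ and at $(h,1)$. Thus $\Phi(\kappa h)^{-1}\Psi(\kappa)=\Phi(h)^{-1}\Psi(1)$. Setting $\theta(\kappa)=\Psi(\kappa)\Psi(1)^{-1}$, we obtain
$$\Phi(\kappa h)=\theta(\kappa)\Phi(h).$$
It follows that $\theta(\kappa\kappa')\Phi(1)=\Phi(\kappa\kappa')=\theta(\kappa)\theta(\kappa')\Phi(1)$, so $\theta$ is a homomorphism. Finally, $\pi(\Psi(\kappa))=\kappa$, and hence $\pi(\theta(\kappa))=\kappa$. ∎

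### A.2 Proof of Proposition 1

We use a random partition by priorities, as in Calinescu et al. (2001). We may assume $R\ge k$, since otherwise the bound exceeds $2$.

Give each tile $u$ a uniform priority $\alpha_u\in[0,1]$ and a sample $Z_u\sim\mu$, all independent. The group acts trivially on priorities and acts on $Z_u$ as on an image. The *leader* of $v$ is the tile $u\in B(v,R)$ of smallest priority, and the output at $v$ is $(Z_u)_{v-u}$. This is an equivariant convolutional sampler of radius $R$.

Call $v$ *interior* if all tiles in $B(v,k)$ have the same leader. Condition on the priorities and group the interior tiles by leader. Distinct groups are at distance greater than $k$, so they are mutually independent under $\mu$. They are also mutually independent in the output, and by shift invariance each group has the same law in both cases. We can therefore couple the output with a sample of $\mu$ so that they agree on all interior tiles.

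A tile $v$ is interior whenever the smallest priority in $B(v,R+k)$ lies in $B(v,R-k)$. This has probability at least
$$
\Big(\frac{2R-2k+1}{2R+2k+1}\Big)^2\ge1-\frac{4k}R .
$$
Each remaining pixel contributes at most $2$, which gives the bound $8k/R$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Formula (2), with noise $\xi_v=(\sigma(v,h))_{h\in H}$, is a convolutional sampler of radius one. In particular, its law is shift invariant. Given $\kappa\in H$, choose $\tilde\kappa\in\pi^{-1}(\kappa)$. The field $\sigma'(\kappa p)=\tilde\kappa\sigma(p)$ has the same law as $\sigma$ and produces $\kappa X$.

*Part 2.* Let $\theta$ be a splitting. By lifting one representative of each coset $Gh$, we obtain a section $j:H\to\tilde H$ with $j(\kappa h)=\theta(\kappa)j(h)$ for $\kappa\in G$. Put $\sigma(v,h)=j(h)\tau(v,h)$, where the $\tau(v,h)$ are independent and uniform in $K$. Let $G$ act on $\tau$ by permuting the vertices. Replacing $\tau$ by $\kappa\tau$ replaces $\sigma$ by the field $\sigma'(\kappa p)=\theta(\kappa)\sigma(p)$. Hence it replaces $X$ by $\kappa X$.

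*Part 3.* The upper bound is Proposition 1 with $k=2$.

Let $F$ be equivariant of radius $R$. Round each edge pixel to the nearest level, breaking ties downwards. This preserves equivariance and the radius. By Lemma 1, the rounded output fails to be flat on $\Sigma$ with probability at least $\delta_0$. Every image in the support of $\mu_\pi$ is flat, which proves the first support bound.

Now let $F$ be convolutional. There are $\lfloor m/(6R+3)\rfloor^2$ shifts of $\Sigma$ with disjoint $R$-neighborhoods. Their flatness events are independent and equally likely, which proves the second support bound.

Take an optimal coupling of $F(\xi)$ and $X\sim\mu_\pi$, of cost $\varepsilon$, and average it over shifts. The expected total absolute error in each tile is then $|\mathcal P|\varepsilon$. A label is rounded incorrectly only if its error is at least $1/|K|$. Markov's inequality and a union bound give
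$$\delta_0\le|\Sigma|\,|K|\,|\mathcal P|\,\varepsilon\le42R\,|K|\,|\mathcal P|\,\varepsilon .$$

*Part 4.* Choose $\kappa\in G$ of prime order $n$, and a set $A\ni1$ of representatives for $H/\langle\kappa\rangle$. Identify $H$ with $A\times\mathbb Z_n$ through $(a,i)\mapsto a\kappa^i$. Every left multiplication then has the form $(a,i)\mapsto(\beta(a),i+k_a)$.

Let $\tilde H$ be the group of all permutations of $A\times\mathbb Z_{n^2}$ of this form that reduce modulo $n$ to a left multiplication. Reduction is a surjective homomorphism onto $H$. Every lift of $\kappa$ sends $(1,i)$ to $(1,i+k)$ for some $k\equiv1\pmod n$. Its $n$-th power is therefore not the identity, so the cover does not split over $G$. ∎

### A.4 Proof of Proposition 2

The first assertion follows from Theorem 1. For the lower bound, we remove the Gaussian noise with a local equivariant decoder and apply Lemma 1. The cluster estimate follows the method of Gottesman (2014).

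*Cuts.* Labels are now signs. Let $Q$ be a square of tiles with side between $2$ and $m-1$. Two flat labelings of $\Gamma_Q$ differ on a *cut*, that is, the set of edges leaving some set of vertices. Conversely, negating a cut preserves flatness.

An edge set is a cut if and only if its restriction to every $2\times2$ block of tiles is a cut. Indeed, suppose the restrictions are cuts. On each tile, the vertex signs that define the cut are determined up to one overall sign. The blocks prescribe relative signs for adjacent tiles, and their product around each block is $1$. These relative signs can therefore be realized on the whole square.

Say that two edges *touch* if they are stored in tiles at distance at most one. Each edge touches at most $\Delta=9\cdot32=288$ edges. All edges over a block touch each other. Consequently, if $Z$ is a touching-component of a set that contains a cut $J$, then $Z\cap J$ is a cut.

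*The decoder.* Give each edge $e$ an independent uniform threshold $U_e\in[-\frac12,\frac12]$ and an independent uniform weight $\omega_e\in[1,2]$. Round an image $x$ to $b_e=\operatorname{sign}(x_e-U_e)$. Let $D_Q(b)$ be the flat labeling of $\Gamma_Q$ closest to $b$ in weighted Hamming distance. It is almost surely unique.

Put $u=\lceil C_1\log R\rceil$, with $C_1$ large. For an edge $e$ stored at $v$, set $D(b)_e=D_{B(v,u)}(b)_e$. Composing an equivariant sampler of radius $R$ with this procedure gives one of radius $R'=R+u=O(R)$. Define $\ell$ and $\Sigma$ using $R'$. By Lemma 1, the decoded output fails to be flat on $\Sigma$ with probability at least $\delta_0$.

*The decoder succeeds on the data.* Let $x=X+\rho\zeta$, with $X\sim\mu_Q$ and $\zeta$ standard Gaussian. Given $X$, the rounding errors are independent. Each has probability at most $\exp(-1/(8\rho^2))\le\exp(-50)$.

Fix an edge $e$ stored at $v\in\Sigma$, and put $Q=B(v,u)$ and $Q^*=B(0,\ell+u)$. Let $E$, $M$ and $M^*$ be the sets of edges of $\Gamma_{Q^*}$ on which $b$ differs from $X$, $D_Q(b)$ and $D_{Q^*}(b)$, respectively. Suppose that the two decoders disagree at $e$. Let $Z$ be the component of $e$ in $E\cup M\cup M^*$.

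The set $Z\cap(E\triangle M^*)$ is a cut. Negating it in $D_{Q^*}(b)$ cannot lower the cost, so $\omega(Z\cap M^*)\le\omega(Z\cap E)$. Thus $|Z\cap M^*|\le2|Z\cap E|$. The same argument within $Q$ gives $|Z\cap M|\le2|Z\cap E|$. Hence at least a fifth of $Z$ lies in $E$.

We also have $|Z|\ge u-1$. Otherwise every block that meets $Z$ lies in $Q$, and the nonempty set $J=Z\cap(M\triangle M^*)$ is a cut in both $\Gamma_Q$ and $\Gamma_{Q^*}$. Negating $J$ changes the costs of the two decoded labelings by opposite amounts. This contradicts the fact that both are unique minimizers.

In a graph of maximum degree $\Delta$, at most $(3\Delta)^n$ connected sets of size $n$ contain a given vertex. So the probability of disagreement at $e$ is at most
$$
\sum_{n\ge u-1}(3\Delta)^n\,2^n\exp(-10n)\le\sum_{n\ge u-1}2^{-n}=2^{2-u}.
$$
The labeling $D_{Q^*}(b)$ is flat. The decoded data therefore fail to be flat on $\Sigma$ with probability at most $32|\Sigma|2^{2-u}$. This is at most $\delta_0/2$ when $C_1$ is large.

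*Conclusion.* Couple the sampler and the data optimally and shift-invariantly, with cost $\varepsilon$, and use the same thresholds and weights for both. Pixel values $x_e$ and $x_e'$ are rounded differently with probability at most $|x_e-x'_e|$. Decoding on $\Sigma$ reads $O(R\log R)$ pixels. Hence $\delta_0/2\le C\varepsilon R\log R$. ∎

### A.5 Proof of Proposition 3

Let $\bar x$ solve (1) with drift $\bar f$. Grönwall's inequality bounds the $L^2$ norms of $x_s$ and $\bar x_s$ by $3e^{2L}$. Therefore each $f^\kappa(\bar x_s,y,s)$ has $L^2$ norm at most
$$e^L+3Le^{2L}\le2e^{3L}=:b .$$

Divide $[0,t]$ into $M$ equal intervals $I_j=[t_{j-1},t_j]$. For a sequence $\kappa_1,\dots,\kappa_M\in G$, let $z$ start at $x_0$ and follow the drift $f^{\kappa_j}$ on $I_j$, with the same $y$ and $w$. We compare $z$ first with $x$ and then with $\bar x$.

*Every fixed sequence nearly reproduces $P_t$.* The pair $(\kappa x_s,\kappa y)$ solves the equation with drift $f^\kappa$ and Wiener process $\kappa w$. Thus the evolution on $I_j$ carries $\kappa_jP_{t_{j-1}}$ to $\kappa_jP_{t_j}$. By synchronous coupling, it expands $W$ by a factor of at most $e^{L/M}$. The distances $a_j=W(\operatorname{Law}(z_{t_j},y),P_{t_j})$ therefore satisfy
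$$a_0=0,\qquad a_j\le e^{L/M}(a_{j-1}+\eta)+\eta .$$
Hence $a_M\le2Me^L\eta$.

*Some sequence nearly reproduces $\bar x$.* Choose the $\kappa_j$ independently and uniformly, independently of everything else. Write $\kappa(u)=\kappa_j$ for $u\in I_j$, and suppress the last two arguments of the drifts. Then
$$
z_s-\bar x_s=\int_0^s\big(f^{\kappa(u)}(z_u)-f^{\kappa(u)}(\bar x_u)\big)\,\mathrm du
+\sum_{j=1}^M\int_{I_j\cap[0,s]}(f^{\kappa_j}-\bar f)(\bar x_u)\,\mathrm du .
$$
Given $(\bar x,y)$, the terms of the last sum are independent and centered. Each has unconditional second moment at most $b^2/M^2$, so the sum has $L^2$ norm at most $b/\sqrt M$. By Grönwall's inequality, $z_t-\bar x_t$ has $L^2$ norm at most $e^Lb/\sqrt M$. The same bound then holds for at least one fixed sequence.

Combining the two comparisons gives, for every $M\ge1$,
$$W(\bar P_t,P_t)\le2e^{4L}\big(M\eta+M^{-1/2}\big).$$
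For $0<\eta\le1$, take $M=\lceil\eta^{-2/3}\rceil$. For $\eta=0$, let $M\to\infty$. For $\eta>1$, the moment bounds already give $W(\bar P_t,P_t)\le6e^{2L}$. ∎

### A.6 Proof of Theorem 2

**Lemma 2.** *Consider a loopless multigraph of degree at most $8$, with a sign $s_e$ on each edge. Suppose that an image has a pixel for each edge and a spare pixel for each vertex. Let $\mu$ be the law with value $s_e\tau_p\tau_q$ at each edge $e=pq$ and zero elsewhere, where the $\tau_p$ are independent uniform signs.*

*For every $\lambda\ge1$, some unconditional $C\lambda$-regular diffusion on the image, started from standard Gaussian noise, has $d(\nu,\mu)\le5e^{-\lambda}$. The drift of an edge pixel reads only that pixel and the spare pixels of its endpoints. Every other pixel reads only itself.*

*Proof.* Let $\psi$ be clipping to $[-1,1]$, and write $z_p$ for the spare pixels. First take $g=0$ and run three stages of unit length. Coordinates that are not mentioned stay fixed.

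1. $\dot z_p=\lambda z_p$ for every vertex $p$.
2. $\dot x_e=\lambda\big(s_e\psi(z_p)\psi(z_q)-x_e\big)$ for every edge $e=pq$.
3. $\dot z=-2\lambda z$ for every pixel $z$ that is not an edge pixel.

After rescaling time to $[0,1]$, the degree bound makes this diffusion $L$-regular with $L=C\lambda$.

Let $\tau_p$ be the initial sign of $z_p$. After the first stage, $\psi(z_p)=\tau_p$ except with probability at most $e^{-\lambda}$. Also $|\psi(z_p)-\tau_p|\le1$ always. So the target of the second stage differs from $s_e\tau_p\tau_q$ by at most $2e^{-\lambda}$ in expectation, and $x_e$ ends within $2e^{-\lambda}$ of that target in expectation. Every other pixel ends with expected absolute value at most $e^{-\lambda}$. Thus the error is at most $4e^{-\lambda}$.

By Grönwall's inequality, any constant $g\in[0,e^{-L-\lambda}]$ adds at most $e^{-\lambda}$. ∎

*Part 1.* For the quaternion texture, write $\sigma(v,h)=j(h)\tau(v,h)$, with $j$ any section and $\tau$ uniform in the central subgroup $K\cong\{\pm1\}$. Then (2) has the form required by Lemma 2, with signs that depend only on $(h,s)$. The diffusion of that lemma is therefore $1$-local. Take $\lambda=\log(5/\varepsilon)$.

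*Part 2.* By Proposition 3, it suffices to bound the error of the frame-averaged process $\bar x$ from below by $c/\mathcal R$. Consider its Picard iterates
$$
z^0_t=x_0+\int_0^tg\,\mathrm dw,\qquad
z^{j+1}_t=z^0_t+\int_0^t\bar f(z^j_s,y,s)\,\mathrm ds .
$$
By induction, the image part of $z^j_1$ is an equivariant convolutional sampler of radius $jr$. Its noise at $v$ consists of $y_v$ and the path $(z^0_{t,v})_t$.

The $L^2$ norm of $z^0_t-\bar x_t$ is at most $b=2e^{3L}$. By induction, that of $z^j_t-\bar x_t$ is at most $b(Lt)^j/j!$. Take $j=\lceil C_1(L+\log r)\rceil$ with $C_1\ge e^2$. Then $L^j/j!\le e^{-j}$ and $3L+\log r\le j/2$. The truncation error is therefore at most $2e^{-j/2}/r$.

If $\mathcal R\le cm$ with $c$ small enough, then $m\ge6jr+3$. Theorem 1 shows that the sampler has error at least $c_1/(jr)$, where $c_1$ is absolute. Since $j\ge C_1$, choosing $C_1$ large makes the truncation error at most $c_1/(2jr)$. So $\bar x$ has error at least $c_1/(2jr)\ge c/\mathcal R$.

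*Part 3.* Let $F$ be the sampler of Proposition 1 for $\mu_Q$, with $R=\lceil32/\varepsilon\rceil$, and let $y$ be its noise. Start from an independent standard Gaussian $x_0$. Take
$$f(x,y,t)=\lambda(F(y)-x),\qquad g=e^{-\lambda},\qquad\lambda=\log(6/\varepsilon).$$
This diffusion is $R$-local and $\lambda$-regular. Its drift is equivariant, so it is structure preserving. Solving the linear equation gives $\mathbb E\|x_1-F(y)\|_1\le3e^{-\lambda}$. The total error is at most $16/R+3e^{-\lambda}\le\varepsilon$. ∎

### A.7 Proof of Theorem 3

*The distribution.* There is $\beta>0$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has at least $\beta\min(|A|,n-|A|)$ edges leaving each vertex set $A$ (Bollobás, 1988). Take the largest even $n$ with $7n\le N$.

Give each vertex $u$ two signs $\tau_{u0}$ and $\tau_{u1}$. Define an image $\Theta(\tau)$ by filling disjoint mirror pairs of pixels:

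- For each edge $uv$, one pair holds $(\tau_{u0}\tau_{v0},\ \tau_{u1}\tau_{v1})$.
- For each vertex $u$, one pair holds $(\tau_{u0}\tau_{u1},\ -\tau_{u0}\tau_{u1})$.

The remaining pixels, at least $2n$ of them, are zero. Let $\mu$ be the law of $\Theta(\tau)$ for uniform $\tau$. Part 1 follows from Lemma 2.

Let $\phi$ be the flip, and let $J$ act at every vertex by $(\tau_{u0},\tau_{u1})\mapsto(\tau_{u1},-\tau_{u0})$. Then
$$\Theta(J\tau)=\phi\,\Theta(\tau),\qquad J^2\tau=-\tau .$$
In particular, $\mu$ is flip-invariant.

*A double cover.* There is an absolute $\delta>0$ such that
$$
\|\Theta(\tau)-\Theta(\tau')\|_1<2\delta\quad\Longrightarrow\quad
|\langle\tau,\tau'\rangle|>\tfrac34\cdot2n. \tag{5}
$$
To see this, put $A_i=\{u:\tau_{ui}\ne\tau'_{ui}\}$. Fewer than $\delta N\le8\delta n$ pixels differ. By expansion, each $A_i$ is within $8\delta n/\beta$ vertices of being empty or full. The vertex pairs give $|A_0\triangle A_1|\le4\delta n$. So for small $\delta$, both sets are nearly empty or both are nearly full, which proves (5).

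Let $\mathcal O$ be the union of the open $\|\cdot\|_1$-balls of radius $\delta$ around the images $\Theta(\tau)$. For $x\in\mathcal O$, consider the sign vectors whose balls contain $x$. By (5), having positive inner product is an equivalence relation on them. It has exactly two classes, which are exchanged by negation.

These classes form a two-sheeted covering of $\mathcal O$. Over the ball around $\Theta(\tau)$, the sheets are the classes of $\tau$ and $-\tau$. On the intersection of two balls, the transition is the constant sign of $\langle\tau,\tau'\rangle$. The map $J$ lifts $\phi$ to this covering, and its square exchanges the sheets.

It follows that no continuous map $h:S^2\to\mathcal O$ satisfies $h(-u)=\phi h(u)$. Indeed, $S^2$ is simply connected, so $h$ would have a lift $\tilde h$. The maps $\tilde h(-u)$ and $J\tilde h(u)$ lift the same map, and hence $\tilde h(-u)=\pm J\tilde h(u)$ with a constant sign. Applying this twice gives $\tilde h(u)=-\tilde h(u)$, a contradiction.

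*An accurate model would give such a map.* By Proposition 3, we may assume that the drift is equivariant. The output is then an equivariant function $F(a)$ of the Gaussian path $a_t=x_0+\int_0^tg\,\mathrm dw$. Grönwall's inequality gives
$$\|F(a)-F(a')\|_1\le e^L\sup_t\|a_t-a'_t\|. \tag{6}$$

Suppose that $d(\nu,\mu)\le\delta/4$. Let $D(a)$ be the $\|\cdot\|_1$-distance from $F(a)$ to the support of $\mu$, so that $\mathbb ED\le\delta/4$.

Regularity implies $\int_0^1g^2\le e^{2L}$. By (6), $D$ is a Lipschitz function of $(x_0,w)$ in the Cameron–Martin norm, with constant $\sqrt2\,e^{2L}/\sqrt N$. The Gaussian Poincaré inequality bounds the variance of such a function by the square of this constant (Bogachev, 1998). Chebyshev's inequality then gives
$$\mathbb P(D\ge\delta/2)\le\frac{32e^{4L}}{\delta^2N}. \tag{7}$$

Split $a$ into its even and odd parts $a^+$ and $a^-$ under the flip. They are independent centered Gaussian paths. Take three independent copies $a^1,a^2,a^3$ of the odd part, and set
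$$a(u)=a^++u_1a^1+u_2a^2+u_3a^3,\qquad u\in S^2 .$$
Each $a(u)$ has the law of $a$, and $a(-u)=\phi\,a(u)$.

Put $Y^2=\sum_i\sup_t\|a^i_t\|^2$. Doob's inequality gives $\mathbb EY^2\le24e^{2L}$, so $Y\le7e^L$ with probability greater than $1/2$. On that event, (6) shows that $h(u)=F(a(u))$ is $7e^{2L}$-Lipschitz.

Choose a net of $S^2$ with mesh $\delta/(14e^{2L})$ and at most $Ce^{4L}/\delta^2$ points. By (7), we have $D(a(u))<\delta/2$ at every net point, except with probability $Ce^{8L}/(\delta^4N)$. This is below $1/2$ when $L\le\frac19\log N$ and $N$ is large.

Both events therefore hold for some outcome. For that outcome, $h$ maps all of $S^2$ continuously into $\mathcal O$ and satisfies $h(-u)=\phi h(u)$. This is impossible, so $d(\nu,\mu)>\delta/4$. ∎

## B LIMITATIONS

The distributions are constructed, and we do not claim that natural images carry the same obstruction. The constants are small and have not been optimized. The splitting criterion classifies the textures $\mu_\pi$; we do not have a criterion for every invariant law. The rate for samplers is sharp up to constants, while the bounds on reach in Theorem 2 differ by a logarithm. Theorems 1 and 2 exclude global attention and global normalization layers. Theorem 3 allows any architecture, but it concerns unconditional models and forces only a logarithmic Lipschitz constant.
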